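# Estimating Causal Effects from a Combination of Experiments Whose Arms Are Mostly Empty

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can often be identified by combining several experiments. The error bound for the general estimator of Jung et al. [2023] depends on the number of units in each experimental arm, and is uninformative once arms outnumber units. We ask how large each experiment must be, given the sizes of the others. We answer this for designs with one experiment per c-factor, on graphs whose c-factors overlap in nested or disjoint sets of variables. A greedy algorithm takes the exponents of the sample sizes and domain sizes and grows a forest. If it accepts, we construct an estimator with polynomially small error. If it fails, no estimator is consistent. Only a finite union of hyperplanes is left undecided. No low-rank, sparsity or smoothness assumption is made. The feasible region can be non-convex, and it contains designs in which almost all arms are empty and the units cannot be matched across all experiments.

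## 1 Introduction

An effect that no single study measures may still be determined by several studies together. *Generalized identification* (g-identification) decides when this happens and returns a formula [Lee et al., 2019]. Jung et al. [2023] turn every such formula into a multiply robust estimator. Their Theorem 2 bounds its error by nuisance terms plus a sum of terms $n_{k,i}^{-1/2}$, where $n_{k,i}$ counts units in one arm of one experiment.

The number of arms, however, is the product of the domain sizes of the randomized variables. Two examples show that filling every arm can be unnecessary.

**Example 1.** Eligibility $X$ affects salary $Y$ through the training course $Z$, which has about $N$ levels. One study randomizes $X$ and records $Z$ on $n_1$ units. Another randomizes $Z$ and records $Y$ on $n_2$ units. The effect $\sum_z P(z|do(x))P(y|do(z))$ can be estimated from pairs of units, one from each study, that took the same course. If no course is disproportionately popular, this works when both studies grow and $n_1n_2\gg N$. ∎

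**Example 2.** A treatment acts on $Y$ through $k$ parallel mediators, each with about $N$ levels. Each mediator has its own study, and a factorial experiment with about $N^k$ arms records $Y$. Our results show that $N^{k/(k+1)+\epsilon}$ units per study suffice. So do $N^{1+\epsilon}$ units in the factorial experiment and $N^{\epsilon}$ in each of the others. The response surface need not have any structure. ∎

The closest causal work treats other questions. Zeng et al. [2024] show that adjusting for a covariate with $d$ levels in one observational sample takes about $d$ units, up to logarithms. Kramer et al. [2026] estimate all arm means of a many-valued treatment, which requires extra structure such as sparsity. Schur et al. [2026] study two-sample instrumental variables with few units per environment.

The matching estimator of Example 1 is classical in databases, where it estimates the size of a join from samples [Haas et al., 1996, Huang et al., 2019, Liu and Wang, 2020]. It is not optimal in our setting. To our knowledge, the set of sample sizes that permit consistent estimation was not known even for a chain of three experiments.

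Our contributions are the following:

1. We give an algorithm that decides from the graph, the domain sizes and the sample sizes whether the effect is estimable.
2. We construct an estimator whenever the algorithm accepts, and prove a lower bound against all estimators whenever it fails.

Several tools are borrowed. The estimator uses the weak regularity method of Frieze and Kannan [1999] and Janson's [1990] inequality. Learning from pairs of units within one sample is an idea from bipartite block models and tensor completion [Feldman et al., 2015, Montanari and Sun, 2018]. Our diagram is a version of the Bachman diagram [Fagin, 1983]. The lower bound uses parity models [Shpitser and Pearl, 2006] and even covers [Feige et al., 2006].

### 1.1 Preliminaries

We write $\mathfrak D_{\mathbf A}$ for the domain of $\mathbf A$, and $pa(\mathbf A)$ for $\mathbf A$ together with its parents. Trees, forests and cycles ignore the directions of arrows. Constants may depend on anything except $N$ and the unknown model.

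**c-factors.** Fix a causal graph $G$ over $\mathbf V$, possibly with latent confounders. Let $\mathbf D$ be the set of ancestors of $Y$ in $G(\mathbf V\setminus\mathbf X)$, including $Y$. Let $\mathbf D_1,\dots,\mathbf D_m$ be the c-components of $G(\mathbf D)$, that is, its bidirected-connected components. The c-factor $Q[\mathbf D_j]:=P(\mathbf d_j|do(\mathbf v\setminus\mathbf d_j))$ depends only on $pa(\mathbf D_j)$, and [Tian and Pearl, 2003]

$$\psi:=P(y|do(\mathbf x))=\sum_{\mathbf d\setminus y}\prod_{j=1}^m Q[\mathbf D_j].\tag{1}$$

**Domains and samples.** Variable $V$ has $2\lceil N^{b_V}\rceil$ levels, with $b_V\ge0$. The outcome and the variables outside $\mathbf D$ are binary. Put $b(S):=\sum_{V\in S}b_V$.

Experiment $j$ randomizes $\mathbf V\setminus\mathbf D_j$ uniformly and has $n_j=\lceil N^{a_j}\rceil$ independent units, with $a_j>0$. Only the randomized parents of $\mathbf D_j$ matter, and their values define the arms. The *scope* of the experiment is $F_j:=\{V\in pa(\mathbf D_j):b_V>0\}$.

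### 1.2 Problem Statement

**Assumption 1 (Regularity).** For a constant $\omega>1$ and all $j$, $\;1/\omega\le|\mathfrak D_{\mathbf D_j}|\,Q[\mathbf D_j]\le\omega$.

**Assumption 2 (Nested overlaps).** For each $j$: (1) the sets $F_i\cap F_j$, $i\ne j$, are pairwise nested or disjoint; (2) each of them lies in $pa(V)$ for a single $V\in\mathbf D_j$.

Assumption 1 is positivity, scaled to the domain size. Assumption 2 holds whenever any two scopes share at most one variable, as in chains, polytrees and many graphs with undirected cycles. It also holds for sequential models in which every variable depends on its whole history.

Let $\mathcal R_N:=\inf_{\hat\psi}\sup\mathbb E|\hat\psi-\psi|$, where the supremum is over structural causal models compatible with $G$ that satisfy Assumption 1. We seek the vectors $a=(a_1,\dots,a_m)$ for which $\mathcal R_N\to0$. Both assumptions are in force throughout, and proofs are in Appendix A.

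## 2 Expressing Sample-Size Requirements as a Forest

We first record how the experiments overlap.

**Definition 1 (Overlap diagram).** A *separator* is a nonempty set $F_i\cap F_j$ with $i\ne j$. The diagram has a vertex for each experiment and for each separator $S$, whose scope is $F_S:=S$. It has an arrow $p\to S$ when $S$ is inclusion-maximal among the separators, other than $p$, contained in $F_p$. An arrow $e$ with head $S$ has weight $b(e):=b(S)$. For a subgraph $J$, put

$$\delta(J):=\sum_{\text{experiments }j\in J}a_j+\sum_{\text{separators }S\in J}b(S)-\sum_{\text{arrows }e\in J}b(e).\tag{2}$$

Informally, $N^{\delta(J)}$ is the expected number of tuples of units that agree on the separators of $J$.

**Lemma 1 (Structure of the diagram).**

1. *The children of any vertex are pairwise disjoint.*
2. *If $p\ne q$, then $F_p\cap F_q$ is empty or a separator.*
3. *For $V\in F_p$, the separators $S$ with $V\in S\subseteq F_p$ form one directed path from $p$, called its $V$-path. All $V$-paths end at the same vertex.*

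Units can also be matched with other units of the same experiment. The next definition measures this.

**Definition 2 (Regions and mirrors).** Let $\mathcal T$ be a forest in the diagram. Deleting an arrow $e$ splits its component into a *tail side* $B_e$ and a *head side* $H_e$. A *region* is a component $C$ or a tail side $B_e$. Its *value* is

$$\nu(C):=\delta(C),\qquad \nu(B_e):=2\delta(B_e)-b(e).$$

Put $\lambda(p):=\max\{\nu(R):R\text{ is a region containing }p\}$. The *mirror* of $B_e$ is the tree formed by two copies of $B_e$ and of $e$, sharing one head. The mirror of $C$ consists of two disjoint copies of $C$.

**Algorithm 1:** SWEEP$(G,a,b)$

1. Let $\mathcal T$ consist of the $m$ experiments, with no arrows.
2. **For** each separator $S$, in non-increasing order of $b(S)$:
   - Compute $\lambda$ in the current $\mathcal T$.
   - Add $S$, and every arrow $p\to S$ of the diagram with $\lambda(p)<b(S)$.
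   - **If** $\mathcal T$ has a cycle, **return** FAIL.
3. **Return** ACCEPT if every component has $\delta>0$, and FAIL otherwise.

Call $a$ *generic* if none of these comparisons is a tie. Ties occur only on a finite union of hyperplanes.

Roughly, an arrow is dropped when there are enough matched tuples to learn how its tail depends on $S$. The arrows that remain mark where units must be matched exactly.

Two arrows are *opposed* if each lies in the tail side of the other. Both main theorems rest on the following inequalities.

**Lemma 2 (Forest inequalities).** *Whenever $\mathcal T$ in Algo. 1 is a forest:*

1. *$\delta(B_e)<b(e)$ and $\delta(H_e)\le b(e)$ for every arrow $e$.*
2. *$2\delta(B_e\cap B_{e'})<b(e)+b(e')$ for opposed arrows $e,e'$.*
3. *Every subtree of the mirror of a region $R$ has $\delta\ge\nu(R)$.*

**Example 3 (Application of Algo. 1).** Take $X\to W_1\to W_2\to Y$, with $(b_{W_1},b_{W_2})=(3,1)$ and $a=(1,\,2.1,\,0.1)$. Both arrows into $\{W_1\}$ are kept, giving a component with $\delta=0.1$. Experiment 2 is now a tail side of value $2(2.1)-3=1.2>1$, so its arrow to $\{W_2\}$ is dropped. Both final components have $\delta=0.1$, and the algorithm accepts.

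Here the expected number of fully matched triples is of order $N^{-0.8}$, and almost all arms of experiments 2 and 3 are empty. The vector $a=(1.2,\,1.9,\,0.1)$ has the same sum, but fails. ∎

## 3 Estimating the Causal Effect

The estimator removes the dropped arrows in turn and then matches units along the remaining ones. We first define the intermediate targets.

**Definition 3 (Split functional).** Let $\mathcal A$ be a set of arrows. For $V\in F_p$, follow the $V$-path of $p$ for as long as its arrows lie in $\mathcal A$, and call the last vertex $o(p,V)$. Give each resulting pair $(o,V)$ an independent uniform *copy* $z_{o,V}\in\mathfrak D_V$. Put

$$t_{\mathcal A}(f):=\mathbb E\prod_{p}f_p\big((z_{o(p,V),V})_{V\in F_p}\big).\tag{3}$$

For a separator $S$, the function $f_S$ is a known indicator. For an experiment $j$, the function $f_j$ is unknown with values in $[0,1]$, and we observe independent counts

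$$k_j(z)\sim\text{Poisson}\big(\kappa N^{a_j}f_j(z)/|\mathfrak D_{F_j}|\big).$$

The set $\mathcal A$ is *estimable* if, for each constant $\kappa>0$, some estimator of $t_{\mathcal A}(f)$ has worst-case mean absolute error $O(N^{-c})$ for some $c>0$.

The basic statistic divides each count by its expected scale: $\hat f_j:=k_j|\mathfrak D_{F_j}|/(\kappa N^{a_j})$. It is defined even for empty arms.

**Lemma 3 (Uniform matching).** *Take independent samples as in Def. 3, with arbitrary scopes, and let $z$ be uniform. For a set $A$, put $t(A):=\mathbb E_z[1_A\prod_jf_j]$ and $\hat t(A):=\mathbb E_z[1_A\prod_j\hat f_j]$. Let*

$$\Phi:=\min_{J\ne\emptyset}\Big\{\sum_{j\in J}\big(a_j-b(F_j)\big)+b\Big(\bigcup_{j\in J}F_j\Big)\Big\}.\tag{4}$$

*There is $c>0$ such that, for every family $\mathcal U$ of sets and every $\gamma>0$,*

$$P\Big(\max_{A\in\mathcal U}|\hat t(A)-t(A)|>2\gamma\Big)\le2|\mathcal U|e^{-c\gamma^2N^\Phi}+\frac1{c\gamma^2N^\Phi}.$$

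**Lemma 4 (Removing arrows).** *Consider Algo. 1 just before $S$ is processed. Let $\mathcal A$ consist of the arrows of $\mathcal T$ and some "pending" arrows, whose heads are unprocessed. Let $R$ be inclusion-minimal among the regions that have value above $b(S)$ and contain the tail of a pending arrow. Obtain $\mathcal A'$ by deleting all pending arrows with tails in $R$. If $\mathcal A'$ is estimable, then so is $\mathcal A$.*

The proof is constructive, and iterating it gives the estimator.

**Theorem 1 (Sufficiency).** *If $a$ is generic and Algo. 1 accepts, then $\mathcal R_N=O(N^{-c})$ for some $c>0$.*

One might hope to do better by linking units in longer or more complicated patterns. The next theorem rules out every such improvement.

**Theorem 2 (Necessity).** *If $a$ is generic and Algo. 1 fails, then*

$$\liminf_{N\to\infty}\mathcal R_N\ge\tfrac12(1-1/\omega)^m.$$

As $\omega$ grows, this bound approaches $1/2$, which the constant guess $\hat\psi=1/2$ already achieves.

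## 4 Explicit Sample-Size Regions

For two families of graphs, the criterion has a closed form. We take $a$ generic.

**Corollary 1 (Equal domains).** *Suppose every $b_V\in\{0,1\}$ and any two scopes share at most one variable. Join each experiment with $a_j<1$ to the separators in its scope. Then $\mathcal R_N\to0$ if and only if this graph is a forest and each of its trees satisfies*

$$\sum_{j\text{ in the tree}}(1-a_j)<1.$$

This proves the claims of Example 2. It has three further consequences.

- **Chains.** For a chain of $m$ equally large experiments, the threshold is $N^{1-1/m}$ units each.
- **Non-convexity.** For a chain of three, $(0.1,1.1,0.1)$ and $(0.7,0.7,0.7)$ are feasible, but their midpoint is not.
- **Cycles.** Suppose $W_1$ affects $Y$ through two parallel mediators $W_2,W_3$. One of the experiments on $W_2,W_3,Y$ must have $a_j>1$, however large the experiment on $W_1$ is.

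**Corollary 2 (Full histories).** *Let $\mathbf D=\{W_1,\dots,W_m=Y\}$ have no internal confounding, and let each variable have all its predecessors as parents. Suppose $b_{W_j}>0$ for $j<m$, and put $\beta_j:=b_{W_1}+\dots+b_{W_j}$. Then $\mathcal R_N\to0$ if and only if*

$$a_{i_1}+\dots+a_{i_k}>\beta_{i_1}+\dots+\beta_{i_{k-1}}\quad\text{for all }i_1<\dots<i_k.\tag{5}$$

With $b_{W_j}=1$ for $j<m$ and equal sample sizes, the critical exponent is

$$\max_{1\le k\le m}\Big\{m-\frac mk-\frac{k-1}2\Big\}=m-\sqrt{2m}+O(1).$$

Filling the arms of the last experiment would require exponent $m-1$.

## 5 Conclusions

We asked how large each experiment must be when a causal effect is assembled from several. For c-factor experiments with nested overlaps, Algo. 1 gives the answer outside finitely many hyperplanes (Thms. 1 and 2). Two operations reach the whole feasible region: matching units across experiments, and matching a group of experiments with a copy of itself. Appendix B discusses the limits of the result and its computational cost.

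# Supplement

## A Proofs

### A.1 Proof of Lemma 1

A nonempty intersection of $F_j$ with other experiment scopes is an intersection of nested sets $F_i\cap F_j$, so it equals one of them. This gives (2).

It also shows that the separators inside $F_j$ are exactly the nonempty sets $F_i\cap F_j$, and hence are nested or disjoint. Every scope lies in some $F_j$, so (1) and the first part of (3) follow.

If $V$ lies in several experiment scopes, every $V$-path ends at their intersection. Otherwise there is only one $V$-path. □

### A.2 Proof of Lemma 2

We prove $\delta(B_e)<b(e)$ and (2) by induction. Suppose $S$ is added with arrows $e_i:p_i\to S$ from distinct old components $C_i$. The new tail sides satisfy $\delta(C_i)\le\lambda(p_i)<b(S)$.

An old tail side in $C_i$, or an old intersection of two tail sides, either is unchanged or gains $S$ and the other $C_k$. In the second case its $\delta$ changes by $\sum_{k\ne i}(\delta(C_k)-b(S))\le0$. So the old inequalities persist.

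For an old arrow $e$ with $p_i\in B_e^{\rm old}$, the condition $\lambda(p_i)<b(S)$ gives

$$2\delta(B_e^{\rm old})<b(e)+b(S).\tag{A.1}$$

There are two kinds of new opposed pair. For such an $e$ paired with $e_i$, (A.1) is the claim. For two such arrows $e,e'$ in different old components,

$$\delta(B_e\cap B_{e'})\le\delta(B_e^{\rm old})+\delta(B_{e'}^{\rm old})-b(S),$$

and the claim follows by adding their instances of (A.1).

Call a tree *light* if $\delta(B_e)\le b(e)$ for all its arrows. For a subtree $J$ of any tree $T$,

$$\delta(T)=\delta(J)+\sum_{e}\big(\delta(\text{side of $e$ away from }J)-b(e)\big),\tag{A.2}$$

where $e$ runs over the arrows with exactly one end in $J$. In a light tree, apply (A.2) to $H_e$, with $J$ the head of $e$. Induction on $|H_e|$ gives $\delta(H_e)\le b(e)$, which completes (1). Every term of the sum in (A.2) is therefore nonpositive, so $\delta(J)\ge\delta(T)$ whenever $T$ is light.

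This proves (3) for components. The mirror of $B_e$ has $\delta=\nu(B_e)$, so it remains to show that it is light. The copies of $e$, and the arrows pointing toward them, have the same tail sides as in $\mathcal T$.

Any other arrow $e'$ is opposed to $e$. With $M=B_e\cap B_{e'}$, we have $\delta(B_e)=\delta(M)+\delta(H_{e'})-b(e')\le\delta(M)$. Hence the tail side of $e'$ in the mirror has

$$\delta=\delta(M)+\delta(B_e)-b(e)\le2\delta(M)-b(e)<b(e').\qquad\square$$

### A.3 Proof of Lemma 3

We use Janson's [1990] inequality. Let $X=\sum_\alpha I_\alpha$, where each $I_\alpha$ is a product of variables from an independent Bernoulli family. Let $\Delta=\sum\mathbb E[I_\alpha I_{\alpha'}]$, over ordered pairs that share a variable, including $\alpha=\alpha'$. Then $P(X\le\mathbb EX-s)\le e^{-s^2/(2\Delta)}$. Also $\operatorname{Var}X\le\Delta$.

Put $\pi_j=\kappa N^{a_j}/|\mathfrak D_{F_j}|$ and $\mu=|\mathfrak D|\prod_j\pi_j$, where $\mathfrak D$ is the domain of $z$. Then $\mu\hat t(A)=\sum_{z\in A}\prod_jk_j(z_{F_j})$.

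Replace each count by a sum of $L$ i.i.d. Bernoulli variables with the same total mean. Pairs of terms that share exactly their factors indexed by $J$ contribute at most

$$\frac{\mu^2}{|\mathfrak D_{\cup_{j\in J}F_j}|\prod_{j\in J}\pi_j}=O(\mu^2N^{-\Phi})$$

to $\Delta$. Letting $L\to\infty$ gives $P(\hat t(A)<t(A)-\gamma)\le e^{-c\gamma^2N^\Phi}$ and $\operatorname{Var}\hat t(\mathfrak D)=O(N^{-\Phi})$.

Apply the first bound to every $A\in\mathcal U$ and to its complement, and apply Chebyshev's inequality to $\hat t(\mathfrak D)$. The upper deviations are then controlled by $\hat t(A)=\hat t(\mathfrak D)-\hat t(A^c)$. □

**Computing $\Phi$ on a forest.** Suppose the copies are defined by paths in a forest, as in Def. 3. For a set $J$ of experiments, let $\bar J$ be the subgraph reachable from $J$ along arrows.

The $V$-paths from $J$ merge but never split. So the number of experiments in $J$ containing $V$, minus the number of copies of $V$ they use, is $\sum_{S\in\bar J,\,S\ni V}(\operatorname{indeg}_{\bar J}S-1)$. The expression minimized in (4) therefore equals $\delta(\bar J)$.

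Since $\bar J$ is a disjoint union of subtrees, Lemma 2(3) gives

$$\begin{aligned}&\Phi\ge\nu(R)&&\text{for the mirror of a region with }\nu(R)>0,\\&\Phi>0&&\text{for an accepted forest.}\end{aligned}\tag{A.3}$$

### A.4 Proof of Lemma 4

The *exits* of $R$ are the arrows of $\mathcal A$ that leave it. They are the pending arrows, with heads $T_1,\dots,T_r$, and also $e$ if $R=B_e$. Let $T_0$ be the head of $e$, or $\emptyset$ if $R$ is a component. No arrow of $\mathcal A$ enters $R$.

**Step 1: the heads of the exits are disjoint.** We claim that the path in $\mathcal T$ between the tails of two exits never contains two arrows $e_1,e_2$ with a common head $U$. Suppose it does.

If $B_{e_1},B_{e_2}\subset R$, both exits are pending. By Lemma 2(3),

$$\nu(B_{e_1})+\nu(B_{e_2})=2\delta(B_{e_1}\cup\{U\}\cup B_{e_2})\ge2\nu(R).$$

So one of these two smaller regions contradicts the minimality of $R$.

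Otherwise $R=B_e$ and, say, $e$ lies in $B_{e_2}$. Then $B_{e_1}\subsetneq R$ contains the tail of a pending arrow. Put $M=B_e\cap B_{e_2}$. By (A.2) and Lemma 2(1), $\delta(R)\le\delta(M)+\delta(B_{e_1})-b(U)$. Lemma 2(2) now gives

$$\nu(R)\le\big[2\delta(M)-b(e)-b(U)\big]+\nu(B_{e_1})<\nu(B_{e_1}),$$

which again contradicts minimality.

Thus any two exits end directed paths that leave a common vertex $q\in R$ by different arrows. Their heads lie in different children of $q$, and so are disjoint.

**Step 2: the outside factors separate.** Let $z_i$ be the block of copies that forms the argument of $f_{T_i}$. We claim that no vertex $p\notin R$ uses copies from two blocks.

Suppose it does, and take $q$ as above for the two exits. By Lemma 1(2), $F_p\cap F_q$ is a separator that meets two children of $q$, so it is $q$ itself. Let $V$ be a variable whose copy $p$ shares with one of the two heads. The $V$-path of $p$ reaches that head within $\mathcal A$, and passes through $q$ first. It therefore enters $R$, which is impossible.

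Let $g(z_0,\dots,z_r)\in[0,1]$ be the average of $\prod_{p\in R}f_p$ over the copies $z_{o,V}$ with $o\in R$. No outside vertex uses these copies, so

$$t_{\mathcal A}(f)=\mathbb E\Big[g\prod_{p\notin R}f_p\Big].\tag{A.4}$$

A *box* is a product set in $\mathfrak D_{T_1}\times\dots\times\mathfrak D_{T_r}$. Let $\langle\cdot,\cdot\rangle$ average over $z_1,\dots,z_r$, so that $\langle g,1_A\rangle$ is a function of $z_0$.

Given all copies outside the blocks, the outside product in (A.4) has the form $\prod_{i=0}^rh_i(z_i)$ with $h_i\in[0,1]$. Each $h_i$ is an average of indicators. Hence replacing $g$ by any $\tilde g$ changes (A.4) by at most

$$\max_{\text{boxes }A}\|\langle g-\tilde g,1_A\rangle\|_2.\tag{A.5}$$

**Step 3: estimating inner products.** Split each Poisson sample into three independent parts. For boxes $A,A'$, put

$$\Gamma(A,A'):=\mathbb E_{z_0}\big[\langle g,1_A\rangle\langle g,1_{A'}\rangle\big].$$

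This is a quantity $t(\cdot)$ of Lemma 3 for the mirror of $R$. The two halves of the mirror use the first two parts of the data, and the known indicators go into the test set. If $R$ contains no experiment, $\Gamma$ is known exactly.

Since $b(T_i)\le b(S)$ for $i\ge1$, there are $\exp(O(N^{b(S)}))$ pairs of boxes. By (A.3), $\Phi\ge\nu(R)>b(S)$. Take $K=\lceil N^{c_1}\rceil$ with $c_1>0$ small. Except with polynomially small probability, all values of $\Gamma$ are then estimated within $K^{-1}(K+1)^{-2}$. We work on this event.

**Step 4: a greedy decomposition.** The operator $P_Av:=v-\langle v,1_A\rangle1_A$ is self-adjoint and satisfies $\|P_Av\|^2\le\|v\|^2-\langle v,1_A\rangle^2$. Given boxes $A_1,\dots,A_k$, put $g_k=P_{A_k}\cdots P_{A_1}g$. Then

$$\langle g_k,1_A\rangle=\Big\langle g,\;1_A-\sum_{i\le k}c_i'1_{A_i}\Big\rangle,\qquad c_i'=\langle P_{A_{i+1}}\cdots P_{A_k}1_A,1_{A_i}\rangle.$$

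The coefficients are known and lie in $[-1,1]$. For $k\le K$, Step 3 therefore estimates $\|\langle g_k,1_A\rangle\|_2^2$ within $1/K$, simultaneously for all boxes.

While some estimate exceeds $2/K$, choose that box as $A_{k+1}$. Each choice lowers $\|g_k\|_2^2\le1$ by more than $1/K$, so the procedure stops at some $k<K$. At that point (A.5) is at most $\sqrt{3/K}$ for

$$\tilde g:=g-g_k=\sum_{l\le k}\langle g_{l-1},1_{A_l}\rangle1_{A_l}=\sum_{i\le l\le k}c_{il}\langle g,1_{A_i}\rangle1_{A_l},$$

where the $c_{il}\in[-1,1]$ are known.

Substituting $\tilde g$ in (A.4) gives $\sum c_{il}\,t_{\mathcal A'}(f^{il})$. Here $f^{il}$ is obtained from $f$ as follows. For each deleted arrow, multiply the function at its tail by the indicator of the corresponding side of $A_i$, and the function at its head by that of $A_l$. Samples for $f^{il}$ come from discarding units in the third part of the data.

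Estimate each term with mean error $O(N^{-c})$, sum, and clip to $[0,1]$. If the procedure has not stopped after $K$ steps, return $0$. The mean error is $O(K^{-1/2}+K^2N^{-c})$ plus the failure probability of Step 3. This is polynomially small for small $c_1$. □

### A.5 Proof of Theorem 1

Start with $\mathcal A$ equal to all arrows of the diagram. Before each $S$ is processed, make the deletion of Lemma 4 repeatedly, until no pending arrow has a tail with $\lambda>b(S)$.

A region with value above $b(S)$ emits no new arrow at this step. It therefore keeps its value, and the same holds at every later step. So the surviving arrows into $S$ are exactly those that Algo. 1 adds, and at the end $\mathcal A$ is the arrow set of $\mathcal T$.

That set is estimable by Lemma 3 and (A.3). Applying Lemma 4 backwards, the full diagram is estimable.

By Lemma 1(3), the full diagram has one copy of each variable. Fix values for the binary variables, and put $f_j=|\mathfrak D_{\mathbf D_j}|Q[\mathbf D_j]/\omega$ and $f_S=1$. By (1), $\psi$ is a fixed linear combination of finitely many such functionals.

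To obtain their samples, keep the first $\text{Poisson}(n_j/2)$ units of experiment $j$. This number exceeds $n_j$ with exponentially small probability. Retain the units with the required binary values, and thin them to a common constant $\kappa$. □

### A.6 Proof of Theorem 2

Let $C^*$ be a component of $\mathcal T$, at the moment of failure, that contains a cycle or has $\delta<0$. A separator added without incoming arrows has $\lambda$ equal to its own weight, so it stays isolated. Hence every separator of $C^*$ has a parent in $C^*$. Below, "parent" of a separator refers to $C^*$.

**Step 1: two families of models.** Put $\operatorname{rep}(j)=j$. For a separator $S$, put $\operatorname{rep}(S)=\operatorname{rep}(p)$ for one chosen parent $p$. Write each $V\in\mathbf D$ as $(u_V,s_V)$, where $u_V$ is exogenous and uniform on $\lceil N^{b_V}\rceil$ values, and $s_V=\pm1$.

Independently for each $S\in C^*$ and each value $z$ of $u_S$, draw signs $\xi_{p\to S}(z)$, one per parent, uniformly subject to having product 1. We call these signs *masks*. Fix an experiment $j_0\in C^*$ and $\theta=\pm1$, and put

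$$\chi_j(u):=\theta^{1\{j=j_0\}}\prod_{(p\to S)\in C^*:\ \operatorname{rep}(p)=j}\xi_{p\to S}(u_S).$$

Then $\prod_j\chi_j\equiv\theta$.

For each $V\in\mathbf D\setminus\{Y\}$ choose a child $\operatorname{ch}(V)\in\mathbf D$ in $G$. Set $s_V=w_V\prod_{W:\operatorname{ch}(W)=V}s_W$, so that $s_Y=\prod_{V\in\mathbf D}w_V$. Within $\mathbf D_j$, the signs $w_V$ are products of the following factors:

- Each factor of $\chi_j$ is placed at one variable that can compute it, as Assumption 2(2) permits.
- Each edge of a bidirected spanning tree contributes a uniform latent sign to both its ends.
- One variable receives an independent sign $\varepsilon_j$ with mean $\rho:=1-1/\omega$.

The vector $(w_V)_{V\in\mathbf D_j}$ is uniform subject to having product $\varepsilon_j\chi_j$. Thus $|\mathfrak D_{\mathbf D_j}|Q[\mathbf D_j]=1\pm\rho$, and Assumption 1 holds. Coding $y$ as $+1$, we get $\psi=(1+\theta\rho^m)/2$.

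In the data, all $u$-coordinates are independent and uniform. Given them, the data depend on $(\theta,\xi)$ only through the vector of $\chi$-values of the units. This vector is uniform on a coset of a group of sign vectors. The cosets for $\theta=\pm1$ coincide unless some set of units has $\chi$-product $\theta$ for every choice of masks.

Call such a set a *certificate*. It has two properties:

- It contains an odd number of units from $j_0$.
- For each $S$ and $z$, its number of units from $\operatorname{rep}(p)$ with $u_S=z$ has the same parity for all parents $p$ of $S$.

We show that a certificate exists with probability $o(1)$. The two mixtures are then at total variation distance $o(1)$. Their effects differ by $\rho^m$, so the two-point bound gives the theorem.

**Step 2: the graph of a certificate.** We build a graph $\mathcal K$ from a certificate. Its units from experiment $j$ are the *nodes over $j$*, with values $u_{F_j}$. Process the separators of $C^*$ in the algorithm's order.

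For each $S$ and $z$, consider the nodes over parents of $S$ whose values restrict to $z$.

- If their common parity is odd, create a *junction*. This is a node over $S$ with value $z$, receiving an arrow from one such node for each parent.
- For each parent $p$, pair the remaining nodes, and send each pair to a new *fold* over the arrow $p\to S$. Folds have no outgoing arrows and do not count as nodes.

By induction, the number of nodes over $p$ with a given value has the same parity as the number of certificate units from $\operatorname{rep}(p)$ with that value. So the common parity exists at every step.

Extend (2) to $\mathcal K$ by weighting junctions and folds like their separator. A *pattern* is a possible shape of a subgraph of such a $\mathcal K$ in which every junction and fold has an incoming arrow. It *occurs* if distinct sampled units satisfy the equalities it imposes.

For each variable $V$, every vertex has at most one arrow to a vertex whose separator contains $V$. So the equalities are independent, and a junction or fold at $S$ with in-degree $k$ costs a factor at most $N^{-(k-1)b(S)}$. A pattern $\mathcal P$ therefore occurs with probability $O(N^{\delta(\mathcal P)})$. For any fixed $L$, with probability $1-o(1)$,

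$$\text{no pattern with at most }L\text{ vertices and }\delta<0\text{ occurs.}\tag{A.6}$$

**Step 3: trees in $\mathcal K$.** Consider a stage at which $\mathcal T$ is a forest. Let $\mathcal P$ be a component of $\mathcal K$ at that stage, lying over a component $C$ of $\mathcal T$. Suppose $\mathcal P$ is a tree. We claim:

(a) $\delta(\mathcal P)\le\lambda(p)$ whenever $\mathcal P$ has a node over $p$.

(b) $\delta(\mathcal P)\le\delta(C)$ whenever $\mathcal P$ has an odd number of nodes over some vertex.

Deleting the $f$ folds of $\mathcal P$ leaves $f+1$ trees, which we call *sheets*. A sheet maps locally injectively to the tree $C$, hence injectively. Its image is $C$ without the head sides of the arrows at which the sheet meets a fold. By (A.2), its $\delta$ equals $\delta(C)+\sum_e(\delta(B_e)-\delta(C))$, summed over those arrows.

Each fold borders two sheets and, with its two arrows, contributes $-b(e)$. Summing gives

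$$\delta(\mathcal P)=\delta(C)+\sum_{\text{folds}}h(e),\qquad h(e):=\nu(B_e)-\delta(C).\tag{A.7}$$

Two folds that border the same sheet lie over opposed arrows $e,e'$. For these, $\delta(B_e)+\delta(B_{e'})=\delta(C)+\delta(B_e\cap B_{e'})$. Lemma 2(2) then gives

$$h(e)+h(e')=2\delta(B_e\cap B_{e'})-b(e)-b(e')<0.$$

The sheets form a tree whose edges are the folds. Root it at a sheet containing a node over $p$. Working upward from the leaves, pair the unpaired folds just below each sheet. If one is left, pair it with the fold above that sheet.

At most one fold remains, and it borders the root. By (A.7), $\delta(\mathcal P)\le\delta(C)$ if $f$ is even. If $f$ is odd, $\delta(\mathcal P)\le\nu(B_e)$ for some $e$ with $p\in B_e$. This proves (a).

The number of nodes over a vertex $q$ is $f+1-2\,\#\{\text{folds with }q\in H_e\}$. If this number is odd, then $f$ is even. This proves (b).

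**Step 4: all components are small trees.** Let $\eta>0$ be the least margin $b(S)-\lambda(p)$ among the arrows that the algorithm added. We show by induction that, under (A.6), the components of $\mathcal K$ after $i$ separators are trees with at most $L_i$ vertices. Here $L_0=1$.

When $S$ is added, each affected component consists of old components, called *pieces*, joined by new junctions and folds. By (a), each piece has $\delta\le b(S)-\eta$.

Take $s$ pieces that, together with their adjacent new vertices, form a connected subgraph with $\ell$ independent cycles. This subgraph has at most $2sL_{i-1}$ vertices, and

$$\delta=\sum_{\text{pieces}}\delta-b(S)(s-1+\ell)\le(1-\ell)b(S)-s\eta.$$

Put $s_0=\lfloor b(S)/\eta\rfloor+1$ and $L_i=2s_0L_{i-1}$, and take $L=\max_iL_i$. Then (A.6) excludes $s=s_0$, so each component has fewer than $s_0$ pieces. It also excludes $\ell\ge1$, so each component is a tree.

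This step needs $\mathcal T$ to be a forest only before $S$ is added. It therefore covers a failing last step too.

**Step 5: contradiction.** Suppose $C^*$ is a tree with $\delta(C^*)<0$. Some component of $\mathcal K$ has an odd number of nodes over $j_0$. By Step 4 and (b), it is a pattern with at most $L$ vertices and negative $\delta$. This contradicts (A.6).

Suppose instead that $C^*$ contains a cycle. The numbers of nodes over adjacent vertices have equal parity, so all these numbers are odd. Keep the nodes, arrows and folds of $\mathcal K$ that lie over the cycle. They form a nonempty finite graph in which every vertex has degree two. Hence $\mathcal K$ has a cycle, which contradicts Step 4. □

### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, every separator has weight 1. Experiments with $a_j>1$ stay isolated. A tree of the other experiments and their separators has $\delta=1-\sum(1-a_j)<1$. Every region containing such an experiment therefore has value below 1, and all its arrows are kept. The claim follows from Theorems 1 and 2.

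For Corollary 2, the separators are $S_j=\{W_1,\dots,W_j\}$ for $j<m$. The parents of $S_j$ are $j$ and $S_{j+1}$, where $S_m$ denotes experiment $m$. Neither parent lies in a tail side when $S_j$ is processed. So the value $d_j$ of the component just formed satisfies

$$d_m=a_m,\qquad d_j=\min\{\beta_j,\ a_j,\ d_{j+1},\ a_j+d_{j+1}-\beta_j\}.$$

By induction, for $j<m$, $d_j$ is the minimum of $\beta_j$ and the differences between the two sides of (5) with $i_1\ge j$. Every component left behind has $\delta$ above some $\beta_j>0$. Thus the algorithm accepts exactly when $d_1>0$, which is (5). □

## B Discussion

### B.1 Scope of the Result

The theorems determine the exponents at which consistent estimation becomes possible. They do not give the best $c$ in Theorem 1 or the behavior on the boundary. They also assume known uniform randomization and one experiment per c-factor.

Graphs that violate Assumption 2 remain open, and they need a different criterion. Take the three scopes $\{Z,U,V\}$, $\{Z,V,W\}$ and $\{Z,W,U\}$, with $b_Z=3$, the other weights 1, and all $a_j=3.2$. Algo. 1 closes a cycle, yet Lemma 3 applies with $\Phi=0.6$.

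### B.2 Computation

Algo. 1 runs in polynomial time, but the estimator searches over exponentially many boxes. The following reduction gives evidence that this cost cannot always be avoided.

In *noisy $k$-XOR prediction*, uniformly random functions $\xi_l:[N]\to\{\pm1\}$ are hidden. One sees independent equations $(v,\varepsilon\prod_l\xi_l(v_l))$, with $v$ uniform and $\varepsilon$ a sign of mean $\rho$. The task is to predict $\theta=\prod_l\xi_l(u_l^*)$ at a uniform point $u^*$. Known polynomial-time methods need about $N^{k/2}$ equations [Feldman et al., 2015, Barak and Moitra, 2016].

**Proposition B.1.** *In Example 2, give each mediator study the exponent $\alpha\in(0,1)$ and the factorial experiment the exponent $a>1$. A uniformly consistent polynomial-time estimator would solve noisy $k$-XOR prediction in polynomial time from $N^{a'}$ equations, for every $a'>a+k\alpha$.*

*Proof.* Draw the $u$-coordinates of the units in study $l$, with the first equal to $u_l^*$, and let $A_l$ be the set of their values. Let $\phi_l$ send $A_l$ to $u_l^*$ and fix all other values. Draw uniform signs $\zeta_l(u)$ and put

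$$\xi_l'(u)=\zeta_l(u)\,\xi_l(\phi_l(u))\,\xi_l(u_l^*).$$

The functions $\xi'_l$ are uniform and independent of $\theta$ and of the drawn coordinates. They are known on $A_l$. So we can simulate the mediator studies in the model of Appendix A.6 with $\chi_l=\xi_l'$ and

$$\chi_Y(u)=\theta\prod_l\xi_l'(u_l)=\prod_l\zeta_l(u_l)\,\xi_l(\phi_l(u_l)).$$

To simulate a factorial unit, accept an equation at $v$ with probability $|\phi^{-1}(v)|/\prod_l|A_l|$. Choose $u$ uniformly in $\phi^{-1}(v)$, and multiply the label by $\prod_l\zeta_l(u_l)$. The result is a uniform $u$ with label $\varepsilon\chi_Y(u)$.

The acceptance rate is at least $\lceil N^\alpha\rceil^{-k}$, so $N^{a'}$ equations give enough units with high probability. Since $\psi=(1+\theta\rho^{k+1})/2$, the estimate reveals $\theta$. □

For $k\ge3$ and $1<a<k/2-k\alpha$, the effect is therefore estimable by Corollary 1, but a polynomial-time estimator would break the conjectured $N^{k/2}$ barrier.
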